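# ASYMPTOTIC EQUIVALENCE IN THE VISCOSITY APPROXIMATION METHOD AND THE GEOMETRY OF THE FIXED POINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the viscosity approximation method in a Hilbert space for a strongly quasinonexpansive type sequence whose asymptotic fixed points are its common fixed points. The contraction-like mappings are pointwise bounded but need not converge, so the iterates may diverge. We ask when the iterates are asymptotically determined by the common fixed point set $F$, whichever mappings describe it. We show that a compactness condition on block averages is sufficient. For bounded sequences of constant contractions, we then prove three characterizations. The condition is necessary if and only if $F$ is finite-dimensional. It can be weakened to relative compactness of the weighted means if and only if the affine hull of $F$ has finite codimension. It can be dropped if and only if the distance to $F$ is weakly sequentially continuous.

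2020 *Mathematics Subject Classification.* Primary 47H09; Secondary 47H10, 47J26.

*Key words and phrases.* Viscosity approximation method, quasinonexpansive mapping, asymptotic equivalence, affine hull.

## 1. Introduction

This paper concerns the long-time behavior of the sequence given by $x_1\in C$ and

$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n. \tag{1.1}$$

Here $C$ is a closed convex subset of a Hilbert space, $\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. The sequence $\{S_n\}$ is strongly quasinonexpansive type, and its common fixed points and its asymptotic fixed points form the same nonempty set $F$. We call such a sequence *admissible for $F$*. Each $f_n$ is a $\theta$-contraction with respect to $F$.

The method is due to Moudafi [12], and Maingé [11] studied it for a quasinonexpansive mapping. Sequences $\{f_n\}$ that are independent of $n$ on $F$ were treated in [3, 4], and convergent sequences of contractions in [7]. Aoyama [2, Theorem 3.1] proved that $x_n\to P_F(u)$ as soon as $f_n\circ P_F(u)\to u$ for some $u$. For recent results with error terms, see [8].

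The limit in Aoyama's theorem depends on $\{S_n\}$ only through $F$. This suggests a question that makes sense even when there is no limit: *do all sequences admissible for $F$ produce asymptotically the same iterates?* Since $S_n=P_F$ is one admissible choice, the question is whether $x_n-y_n\to0$, where $y_1\in F$ and

$$y_{n+1}=P_F\bigl(\alpha_nf_n(y_n)+(1-\alpha_n)y_n\bigr). \tag{1.2}$$

As far as we know, this question has not been considered. We show that the answer is affirmative if $\{f_n(z)\}$ is relatively compact for every $z\in F$, and more generally if it satisfies a condition (K) on block averages. Whether (K) is needed depends on the shape of $F$. For $f_n\equiv u_n$ with $\{u_n\}$ bounded, we prove the following.

1. Condition (K) is necessary exactly when $F$ is finite-dimensional.
2. Relative compactness of the weighted means of $\{u_n\}$ suffices exactly when the affine hull of $F$ has finite codimension.
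3. Boundedness alone suffices exactly when the distance to $F$ is weakly sequentially continuous.

In particular, the hypothesis $f_n\circ P_F(u)\to u$ of [2] can be replaced by boundedness and convergence in mean for precisely the sets in the second statement.

Several ingredients come from earlier work. Summing perturbations over windows is the device of Kushner and Clark [10]; see [14] for its relation to weighted means in Hilbert spaces. Asymptotic equivalence of evolution systems governed by monotone operators is studied in [1]. The passage from constant mappings to contractions is in the spirit of Suzuki [13]. Our variation estimate is a directional version of the one for Fejér monotone sequences with respect to a set with interior points [5, Proposition 5.10].

The main difficulty is that an admissible sequence is only weakly regular, in the terminology of [6]. Thus $x_n$ may be almost fixed by $S_n$ while staying far from $F$, and it may resonate with the oscillation of $f_n$.

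Section 2 collects definitions and lemmas. The comparison theorem (Theorem 3.1) is proved in Section 3, and the three characterizations (Theorem 4.1) in Section 4. Section 5 gives an application to pseudo-contractions.

## 2. Preliminaries

In what follows, $H$ is a real Hilbert space, $F\subset C$ are nonempty closed convex subsets of $H$, and $\{\alpha_n\}$ is a fixed sequence in $(0,1]$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. We put $\bar\alpha_n=\sup_{k\ge n}\alpha_k$. We write $d(x,F)$ for the distance from $x$ to $F$ and $\rightharpoonup$ for weak convergence. The affine hull $\operatorname{aff}F$ and its codimension are algebraic: no closure is taken. The letter $E$ always denotes a finite-dimensional subspace, and $Q_E=I-P_E$.

The metric projection $P_F$ is nonexpansive, and

$$\langle x-P_Fx,z-P_Fx\rangle\le0,\qquad \|x-P_Fx\|^2\le\|x-z\|^2-\|P_Fx-z\|^2 \tag{2.1}$$

for $x\in H$ and $z\in F$. In particular, $\|P_Fx\|^2\le\langle x,P_Fx\rangle$ when $0\in F$.

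We use the terminology of [2]. Let $\theta\in[0,1)$. A mapping $f\colon C\to C$ is a *$\theta$-contraction with respect to $F$* if $\|f(x)-f(z)\|\le\theta\|x-z\|$ for $x\in C$ and $z\in F$. A mapping $S$ with nonempty fixed point set $\mathrm F(S)$ is *quasinonexpansive* if $\|Sx-z\|\le\|x-z\|$ for $x\in C$ and $z\in\mathrm F(S)$.

A sequence $\{S_n\}$ of quasinonexpansive self-mappings of $C$ is *admissible for $F$* if $\bigcap_n\mathrm F(S_n)=F$ and the following hold.

- It is *strongly quasinonexpansive type*: if $\{z_n\}\subset C$ is bounded, $z\in F$, and $\|z_n-z\|-\|S_nz_n-z\|\to0$, then $S_nz_n-z_n\to0$.
- Its *asymptotic fixed points* lie in $F$: if $S_nz_n-z_n\to0$, then the weak limit of any subsequence of $\{z_n\}$ belongs to $F$.

By (2.1), the constant sequence $\{P_F\}$ is admissible for $F$.

For $J\subset\mathbb N$, put $\alpha(J)=\sum_{k\in J}\alpha_k$. A *window* is a nonempty interval $J$ of $\mathbb N$ with $\alpha(J)\le1$. The notation $J\to\infty$ means that $J$ ranges over windows and $\min J\to\infty$. If $c_n\to0$ and $l$ is fixed, then clearly

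$$\sum_{k\in J}c_{k+l}-\sum_{k\in J}c_k\to0\qquad(J\to\infty). \tag{2.2}$$

**Lemma 2.1.** *Let $\{\xi_n\}$ be a bounded real sequence with $\xi_{n+1}\le(1-\alpha_n)\xi_n+\alpha_nr_n+c_n$ for large $n$. If $\limsup_nr_n\le r$ and $\limsup_{J\to\infty}\sum_{k\in J}c_k\le\varepsilon$, where $\varepsilon\ge0$, then $\limsup_n\xi_n\le r+3\varepsilon$.*

*Proof.* Replacing $\xi_n$ by $\xi_n-r$ and $c_n$ by $c_n+\alpha_n(r_n-r)$, we may assume that $r_n=r=0$. Let $J=\{a,\dots,b\}$ be the longest window ending at $b$. As $b\to\infty$, we have $a\to\infty$, and eventually $\alpha(J)\ge1/2$. With $\pi_k=\prod_{l=k+1}^b(1-\alpha_l)$,

$$\xi_{b+1}\le\pi_{a-1}\xi_a+\sum_{k\in J}\pi_kc_k,\qquad \pi_{a-1}\le e^{-1/2}. \tag{2.3}$$

Since $0\le\pi_a\le\dots\le\pi_b=1$, the last sum is a convex combination of the sums $\sum_{k=l}^bc_k$, $l\in J$. Hence $\xi=\limsup_n\xi_n^+$ satisfies $\xi\le e^{-1/2}\xi+\varepsilon$, and so $\xi\le3\varepsilon$. □

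Let $\mathbf u=\{u_n\}$ be a bounded sequence in $H$. Its *means* are defined by $m_1=0$ and $m_{n+1}=\alpha_nu_n+(1-\alpha_n)m_n$. For $\alpha_n=1/n$, these are the Cesàro means. For $p\in\mathbb N$, put

$$u_k^{(p)}=\frac1p\sum_{l=0}^{p-1}\alpha_{k+l}u_{k+l},$$

$$\rho(\mathbf u;E,p)=\limsup_{J\to\infty}\sum_{k\in J}d\bigl(u_k^{(p)},E\bigr),\qquad \kappa(\mathbf u;E)=\limsup_{J\to\infty}d\Bigl(\sum_{k\in J}\alpha_ku_k,E\Bigr).$$

We consider two conditions, both of which are understood to include boundedness:

- **(K)** $\inf_{E,p}\rho(\mathbf u;E,p)=0$;
- **(M)** $\{m_n\}$ is relatively compact.

Both are preserved when a constant vector is added to $\mathbf u$. Every relatively compact sequence satisfies (K), as one sees by taking $p=1$. When $\alpha_n=1/n$, every orthonormal sequence also satisfies (K), because $\rho(\mathbf u;\{0\},p)\le p^{-1/2}$.

**Lemma 2.2.** *Let $\mathbf u$ be bounded.*

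1. *Condition (M) holds if and only if $\inf_E\kappa(\mathbf u;E)=0$. Moreover, $m_n\to0$ if and only if $\kappa(\mathbf u;\{0\})=0$.*
2. *Condition (K) implies (M).*
3. *$\rho(\mathbf u;E',pq)\le\rho(\mathbf u;E,p)$ whenever $E'\supset E$ and $q\in\mathbb N$.*

*Proof.* Put $\ell(E)=\limsup_nd(m_n,E)$. The identity

$$\sum_{k=a}^b\alpha_ku_k=m_{b+1}-m_a+\sum_{k=a}^b\alpha_km_k$$

gives $\kappa(\mathbf u;E)\le3\ell(E)$. Expanding $Q_Em_{b+1}$ as in (2.3) gives $\ell(E)\le e^{-1/2}\ell(E)+\kappa(\mathbf u;E)$. The bounded sequence $\{m_n\}$ is relatively compact exactly when $\inf_E\ell(E)=0$, so (1) follows.

By (2.2), $\kappa(\mathbf u;E)\le\rho(\mathbf u;E,p)$, which proves (2). Finally, (3) follows from (2.2) and $u_k^{(pq)}=q^{-1}\sum_{l=0}^{q-1}u_{k+lp}^{(p)}$. □

**Lemma 2.3.** *Let each $f_n$ be a $\theta$-contraction with respect to $F$. Let $\{z_n\}\subset F$ be relatively compact, with $\|z_{n+1}-z_n\|\le\Lambda\alpha_n$ for some $\Lambda$. If $\{f_n(z)\}$ satisfies (K) for every $z\in F$, then so does $\mathbf u=\{f_n(z_n)\}$. The same holds for (M).*

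*Proof.* The sequence $\mathbf u$ is clearly bounded. Let $\varepsilon\in(0,1)$, and let $Z\subset F$ be a finite $\varepsilon$-net of $\{z_n\}$.

For (K), use Lemma 2.2 (3) to choose $E$ and $p$ with $\sum_{z\in Z}\rho(\{f_n(z)\};E,p)<\varepsilon$. For large $k$, the points $z_k,\dots,z_{k+p-1}$ are within $2\varepsilon$ of a single point of $Z$. Hence $\rho(\mathbf u;E,p)\le3\varepsilon$.

For (M), choose $E$ with $\kappa(\{f_n(z)\};E)<\varepsilon^2$ for all $z\in Z$. A sufficiently late window splits into at most $3/\varepsilon$ intervals $J'$ with $\alpha(J')\le\varepsilon$. On each of them, $z_k$ stays within $(\Lambda+1)\varepsilon$ of a single point of $Z$. Hence $\kappa(\mathbf u;E)\le(\Lambda+4)\varepsilon$. □

We also need the following consequence of the Baire and separation theorems.

**Lemma 2.4.** *Suppose that $0\in F$. Put $L=\operatorname{span}F$ and $F_1=\{z\in F:\|z\|\le1\}$.*

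1. *If $L$ has finite codimension, then $L$ is closed.*
2. *Otherwise, for any positive numbers $\eta_n$, there is an orthonormal sequence $\{e_n\}$ such that $|\langle e_n,z\rangle|\le\eta_n$ for all $z\in F_1$ and $n\in\mathbb N$.*

*Proof.* The set $D=F_1-F_1$ is convex, symmetric and weakly compact, and $L=\bigcup_nnD$.

(1) Let $E$ be an algebraic complement of $L$, with closed unit ball $B_E$. The set $D+B_E$ is closed, convex, symmetric and absorbing, so it is a neighborhood of $0$. Thus the projection onto $E$ along $L$ is bounded, and its kernel $L$ is closed.

(2) Suppose that $e_1,\dots,e_{n-1}$ have been chosen, with span $E$, and that no suitable $e_n$ exists. Then $\sup_{z\in D}\langle v,z\rangle\ge\eta_n\|v\|$ for all $v\in E^\perp$. By separation, the closed convex set $Q_ED$ contains a ball of $E^\perp$ about $0$. Hence $H=L+E$, a contradiction. □

## 3. Main results

Our comparison theorem reads as follows.

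**Theorem 3.1.** *Let $\{S_n\}$ be admissible for $F$ and let $\theta\in[0,1)$. Let each $f_n\colon C\to C$ be a $\theta$-contraction with respect to $F$, and let $\{f_n(z)\}$ be bounded for every $z\in F$. Suppose that one of the following holds:*

- *(a) $\{f_n(z)\}$ satisfies (K) for every $z\in F$;*
- *(b) $\operatorname{aff}F$ has finite codimension, and $\{f_n(z)\}$ satisfies (M) for every $z\in F$;*
- *(c) $d(\cdot,F)$ is weakly sequentially continuous on $H$.*

*Then, for all $x_1\in C$ and $y_1\in F$, the sequences defined by (1.1) and (1.2) satisfy $x_n-y_n\to0$.*

We prepare three lemmas. In all of them, $0\in F$, $\{S_n\}$ is admissible for $F$, and $\{u_n\}\subset H$ and $\{u_n'\}\subset C$ are bounded. We take $x_1\in C$, $y_1\in F$, and

$$x_{n+1}=\alpha_nu_n'+(1-\alpha_n)S_nx_n,\qquad y_{n+1}=P_F\bigl(\alpha_nu_n+(1-\alpha_n)y_n\bigr). \tag{3.1}$$

Let $R>0$ bound the norms of $x_1$, $y_1$, and all $u_n$ and $u_n'$. Then $\|x_n\|,\|y_n\|\le R$ by induction, and

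$$\|x_{n+1}-S_nx_n\|\le2R\alpha_n,\qquad\|y_{n+1}-y_n\|\le2R\alpha_n. \tag{3.2}$$

**Lemma 3.2.**

1. *There is a set $G\subset\mathbb N$ such that $\sum_{k\in J\setminus G}\bar\alpha_k\to0$ as $J\to\infty$, $x_{k+1}-x_k\to0$ along $G$, and every weak cluster point of $\{x_{k+1}\}_{k\in G}$ belongs to $F$.*
2. *If $\zeta_k\in F$ and $\|\zeta_k\|\le R$ for all $k$, then for every window $J$,*
$$\sum_{k\in J}\bigl|\langle\zeta_{k+1},x_{k+1}\rangle-\langle\zeta_k,x_k\rangle\bigr|\le36R^2+12R\sum_{k\in J}\|\zeta_{k+1}-\zeta_k\|.$$

*Proof.* (1) Put $\delta_k=\|x_k\|-\|S_kx_k\|\ge0$. Since $\delta_k\le\|x_k\|-\|x_{k+1}\|+R\alpha_k$, we have $\sum_{k\in J}\delta_k\le2R$. Let $G=\{k:\delta_k\le\bar\alpha_k^{1/2}\}$. Then

$$\sum_{k\in J\setminus G}\bar\alpha_k\le\sum_{k\in J}\bar\alpha_k^{1/2}\delta_k\le2R\,\bar\alpha_{\min J}^{1/2}\to0.$$

Apply admissibility to the sequence that equals $x_k$ on $G$ and $0$ elsewhere. It follows that $S_kx_k-x_k\to0$ along $G$ and that the weak cluster points of $\{x_k\}_{k\in G}$ lie in $F$. Now use (3.2).

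(2) Put $W=\sum_{k\in J}\|\zeta_{k+1}-\zeta_k\|$. Each of the sequences $\|x_k\|$, $\|\zeta_k\|$ and $\|x_k-\zeta_k\|$ lies in $[0,2R]$. By quasinonexpansiveness and (3.2), each increases at step $k$ by at most $2R\alpha_k+\|\zeta_{k+1}-\zeta_k\|$. Each therefore has variation at most $6R+2W$ over $J$, and its square has variation at most $4R(6R+2W)$. The assertion follows from

$$2\langle\zeta_k,x_k\rangle=\|x_k\|^2+\|\zeta_k\|^2-\|x_k-\zeta_k\|^2.\qquad\square$$

For each $h\in(0,1)$, fix consecutive intervals $B_1,B_2,\dots$ that cover a tail of $\mathbb N$ and satisfy $h/2\le\alpha(B_i)\le h$. We choose these *blocks* depending only on $h$ and $\{\alpha_n\}$. A window contains at most $2/h$ blocks.

By Lemma 3.2 (1), we can choose $k_i\in B_i$ so that $k_i\in G$ for large $i$. Put

$$q_i=x_{k_i+1},\qquad w_k=x_{k+1}-q_i\quad(k\in B_i),\qquad\Delta_i=\sum_{k\in B_i}\alpha_k\langle u_k,w_k\rangle.$$

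The next lemma excludes resonance between $u_k$ and $x_{k+1}$.

**Lemma 3.3.** *If $\{u_n\}$ satisfies (K), or if $\operatorname{aff}F$ has finite codimension, then*

$$\lim_{h\downarrow0}\ \limsup_{J\to\infty}\sum_{B_i\subset J}|\Delta_i|=0.$$

*Proof.* Let $L=\operatorname{span}F$. It is spanned by the points of $F$ of norm at most $R$. Hence Lemma 3.2 (2), applied to constant sequences, shows that

$$V(e):=\sup_J\sum_{k\in J}|\langle e,x_{k+1}-x_k\rangle|<\infty\qquad(e\in L).$$

Define

$$\omega(e)=\limsup_{h\downarrow0}\ \limsup_{J\to\infty}\sum_{B_i\subset J}\sum_{k\in B_i}\alpha_k|\langle e,w_k\rangle|\qquad(e\in H).$$

This is a seminorm with $\omega(e)\le2R\|e\|$. For $e\in L$, the double sum is at most $hV(e)$, so $\omega(e)=0$. For $e\in L^\perp$, Lemma 3.2 (1) gives $\langle e,w_k\rangle\to0$ along $G$, and again $\omega(e)=0$. Since $L+L^\perp$ is dense, $\omega$ vanishes on $H$. Expanding in an orthonormal basis, we see that for any finite-dimensional $E$ it suffices to estimate

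$$\Delta_i^E=\sum_{k\in B_i}\alpha_k\langle Q_Eu_k,w_k\rangle$$

in place of $\Delta_i$.

Suppose first that (K) holds. By Lemma 3.2 (1), for each fixed $s\ge0$,

$$\sum_{k\in J}\alpha_{k+s}\|x_{k+1}-x_k\|\to0\qquad(J\to\infty).$$

Together with (2.2), this gives, for fixed $h$ and $l$ and as $i\to\infty$,

$$\begin{aligned}\Delta_i^E&=\sum_{k\in B_i}\alpha_{k+l}\langle Q_Eu_{k+l},x_{k+l+1}-q_i\rangle+o(1)\\&=\sum_{k\in B_i}\alpha_{k+l}\langle Q_Eu_{k+l},w_k\rangle+o(1).\end{aligned}$$

Averaging over $0\le l<p$ and summing over the blocks in $J$, we obtain

$$\limsup_{J\to\infty}\sum_{B_i\subset J}|\Delta_i^E|\le2R\,\rho(\mathbf u;E,p).$$

The right-hand side is independent of $h$ and can be made arbitrarily small.

Suppose next that $L$ has finite codimension. By Lemma 2.4, $L$ is closed, so we may take $E=L^\perp$ and $Q_E=P_L$. The seminorm $V$ is finite and lower semicontinuous on $L$. By the uniform boundedness principle, there is $\Lambda$ with $V(e)\le\Lambda\|e\|$ on $L$.

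For each $B_i\subset J$, let $b_i$ be a vector of largest norm among the $P_Lw_k$, $k\in B_i$. For every $e\in L$ and every choice of signs, $|\langle e,\sum_i\pm b_i\rangle|\le V(e)$. Hence $\|\sum_i\pm b_i\|\le\Lambda$. Averaging the square over all signs, as in Orlicz's classical argument, gives $\sum_i\|b_i\|^2\le\Lambda^2$. Therefore

$$\sum_{B_i\subset J}|\Delta_i^E|\le Rh\sum_{B_i\subset J}\|b_i\|\le R\Lambda\sqrt{2h}.\qquad\square$$

**Lemma 3.4.** *Suppose that $\{u_n\}$ satisfies (K), or that it satisfies (M) and $\operatorname{aff}F$ has finite codimension. Then $\{y_n\}$ is relatively compact, and*

$$\limsup_n\|x_n-y_n\|\le r:=\limsup_n\|u_n'-u_n\|.$$

*Proof.* We compare both sequences with a scheme that projects once per block. Fix $h$. Put $a_i=\alpha(B_i)$, $g_i=\sum_{k\in B_i}\alpha_ku_k$, $z_1=0$, and

$$z_{i+1}=P_F\bigl((1-a_i)z_i+g_i\bigr),\qquad\nu_i=(1-a_i)z_i+g_i-z_{i+1}.$$

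Then $\|z_i\|\le R$ and $\|z_{i+1}-z_i\|\le2Rh$.

We first show that this scheme is relatively compact. By Lemma 2.2, $\{g_i\}$ lies in a compact set $\Gamma$. Consider the mappings $z\mapsto P_F((1-a)z+g)$ with $(a,g)\in[h/2,h]\times\Gamma$. The images of $0$ under compositions of $N$ such mappings form a compact set. For $i>N$, the point $z_i$ is within $(1-h/2)^NR$ of that set. Thus $\{z_i\}$ is relatively compact, and so is $\{\nu_i\}$.

Every subsequence therefore has a further subsequence along which $\nu_i$ converges strongly and $q_i\rightharpoonup q\in F$. Along it, (2.1) gives $\langle\nu_i,q_i-z_{i+1}\rangle\le\langle\nu_i,q_i-q\rangle\to0$. Consequently,

$$\limsup_i\langle\nu_i,q_i-z_{i+1}\rangle\le0. \tag{3.3}$$

We next estimate the distance from $x_k$ to the scheme. For $k\in B_i$, put $\zeta_k=z_i$ if $k\le k_i$ and $\zeta_k=z_{i+1}$ if $k>k_i$. Thus $\zeta_{k+1}=\zeta_k$ unless $k$ is one of the $k_i$. Write

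$$x_{k+1}-\zeta_k=\bigl[(1-\alpha_k)(S_kx_k-\zeta_k)+\alpha_k(u_k'-u_k)\bigr]+\alpha_k(u_k-\zeta_k).$$

The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and the convexity of $\|\cdot\|^2$ yield

$$\|x_{k+1}-\zeta_{k+1}\|^2\le(1-\alpha_k)\|x_k-\zeta_k\|^2+\alpha_k\|u_k'-u_k\|^2+c_k, \tag{3.4}$$

where

$$c_k=2\alpha_k\langle u_k-\zeta_k,x_{k+1}-\zeta_k\rangle+\|x_{k+1}-\zeta_{k+1}\|^2-\|x_{k+1}-\zeta_k\|^2.$$

Below, the constants in $O(\cdot)$ depend only on $R$. In the sum of $c_k$ over $B_i$, replacing $\zeta_k$ by $z_{i+1}$ in the first term causes an error $O(h^2)$. The other terms add up to

$$\|q_i-z_{i+1}\|^2-\|q_i-z_i\|^2=-2\langle z_{i+1}-z_i,q_i-z_{i+1}\rangle+O(h^2).$$

Hence, with $\Delta_i'=\sum_{k\in B_i}\alpha_k\langle z_{i+1},w_k\rangle$,

$$\sum_{k\in B_i}c_k=2\langle\nu_i,q_i-z_{i+1}\rangle+2\Delta_i-2\Delta_i'+O(h^2). \tag{3.5}$$

Put $\psi_k=\langle\zeta_k,x_k\rangle$. For $k\in B_i$, we have $\langle z_{i+1},w_k\rangle=\psi_{k+1}-\psi_{k_i+1}+O(h)$. Thus

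$$|\Delta_i'|\le h\sum_{k\in B_i}|\psi_{k+1}-\psi_k|+O(h^2).$$

The variation of $\{\zeta_k\}$ over the union of the blocks contained in $J$ is at most $4R$. Lemma 3.2 (2) therefore gives $\sum_{B_i\subset J}|\Delta_i'|=O(h)$.

At most two blocks meet $J$ without being contained in it, and $\sum_{k\in B_i}|c_k|=O(h)$ for every $i$. Combining these facts with (3.3), (3.5) and Lemma 3.3, we get

$$\limsup_{h\downarrow0}\ \limsup_{J\to\infty}\sum_{k\in J}c_k\le0.$$

Put $z_k^h=z_i$ for $k\in B_i$, so that $\|z_k^h-\zeta_k\|\le2Rh$. By (3.4) and Lemma 2.1,

$$\limsup_{h\downarrow0}\ \limsup_k\|x_k-z_k^h\|\le r. \tag{3.6}$$

Lastly, observe that $\{z_k^h\}$ depends only on $F$, $\{\alpha_n\}$, $\{u_n\}$ and $h$. Apply (3.6) with $C=H$, $S_n=P_F$, $u_n'=u_n$, and initial point $y_1$. The resulting sequence $\{\tilde y_n\}$ satisfies $P_F\tilde y_n=y_n$, so $\|y_k-z_k^h\|\le\|\tilde y_k-z_k^h\|$. Hence

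$$\lim_{h\downarrow0}\ \limsup_k\|y_k-z_k^h\|=0.$$

This shows that $\{y_n\}$ is totally bounded. Together with (3.6), it also gives the required inequality. □

*Proof of Theorem 3.1.* After a translation, $0\in F$. We have

$$\|x_{n+1}\|\le\bigl(1-(1-\theta)\alpha_n\bigr)\|x_n\|+\alpha_n\|f_n(0)\|,$$

and likewise for $y_n$. Thus $\{x_n\}$, $\{y_n\}$ and $u_n'=f_n(x_n)$ are bounded.

Assume (a) or (b). Put $y_n^0=y_1$ for all $n$, and define successively $y_1^{j+1}=y_1$ and

$$y_{n+1}^{j+1}=P_F\bigl(\alpha_nf_n(y_n^j)+(1-\alpha_n)y_n^{j+1}\bigr).$$

Suppose that $\{y_n^j\}_n$ is relatively compact and $\sup_n\|y_{n+1}^j-y_n^j\|/\alpha_n<\infty$, as is the case for $j=0$. By Lemma 2.3, we may apply Lemma 3.4 with $u_n=f_n(y_n^j)$. Together with (3.2), it shows that $\{y_n^{j+1}\}_n$ has the same two properties and that

$$\limsup_n\|x_n-y_n^{j+1}\|\le\theta\limsup_n\|x_n-y_n^j\|.$$

Also, induction on $n$ gives

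$$\sup_n\|y_n-y_n^{j+1}\|\le\theta\sup_n\|y_n-y_n^j\|.$$

Hence $\limsup_n\|x_n-y_n\|$ is at most a fixed multiple of $\theta^j$ for every $j$, and so it is zero.

Assume (c). Put $\nu_n=\alpha_nf_n(y_n)+(1-\alpha_n)y_n-y_{n+1}$. Then $\|\nu_n\|\le\Lambda\alpha_n$ for some $\Lambda$. By (2.1),

$$\langle\nu_n,x_{n+1}-y_{n+1}\rangle\le\langle\nu_n,x_{n+1}-P_Fx_{n+1}\rangle\le\Lambda\alpha_nd(x_{n+1},F).$$

Thus $\xi_n=\|x_n-y_n\|^2$ satisfies

$$\xi_{n+1}\le(1-\alpha_n)\xi_n+\alpha_n\theta^2\xi_n+2\Lambda\alpha_nd(x_{n+1},F).$$

By (c) and Lemma 3.2 (1), $d(x_{k+1},F)\to0$ along $G$, so the sums of the last term over windows tend to zero. Lemma 2.1 gives $\limsup_n\xi_n\le\theta^2\limsup_n\xi_n$. Hence $\xi_n\to0$. □

**Remark 3.5.** The iterates in Theorem 3.1 need not converge. For example, let $F$ be a closed subspace, let $\alpha_n=1/n$, and let $f_n\equiv u_n$ with $\{u_n\}$ relatively compact. For every admissible sequence, the theorem gives

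$$x_{n+1}-P_F\Bigl(\frac{u_1+\dots+u_n}{n}\Bigr)\to0,$$

whether or not the projected means have a limit.

Since convergent sequences satisfy (K), the next result contains [2, Theorem 3.1].

**Corollary 3.6.** *Let $\{S_n\}$ be admissible for $F$, and let each $f_n$ be a $\theta$-contraction with respect to $F$. Let $u\in H$ and $w=P_F(u)$. Suppose that $\{f_n(w)\}$ is bounded and that its means converge to $u$. If $\operatorname{aff}F$ has finite codimension, or if $\{f_n(w)\}$ satisfies (K), then the sequence (1.1) converges strongly to $w$.*

*Proof.* We may assume that $w=0$. As above, $\{x_n\}$ is bounded. Use (3.1) with $u_n=f_n(0)$ and $u_n'=f_n(x_n)$. By (2.1), $\langle u,y_{n+1}\rangle\le0$ and $\|y_{n+1}\|^2\le\langle\alpha_nu_n+(1-\alpha_n)y_n,y_{n+1}\rangle$. Hence

$$\|y_{n+1}\|^2\le(1-\alpha_n)\|y_n\|^2+2\alpha_n\langle u_n-u,y_{n+1}\rangle.$$

By Lemma 2.2 (1), $\sum_{k\in J}\alpha_k(u_k-u)\to0$ as $J\to\infty$. Summation by parts and (3.2) then give $\sum_{k\in J}\alpha_k\langle u_k-u,y_{k+1}\rangle\to0$. Thus $y_n\to0$ by Lemma 2.1. Finally, Lemma 3.4 yields $\limsup_n\|x_n\|\le\theta\limsup_n\|x_n\|$. □

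## 4. Characterizations in terms of the fixed point set

In this section, $C=H$ and $f_n\equiv u_n$. Let $\mathcal A(F)$ be the class of bounded sequences $\{u_n\}$ such that $x_n-y_n\to0$ for every $\{S_n\}$ admissible for $F$ and every $x_1\in H$. The choice of $y_1$ is immaterial, because the difference of two solutions of (1.2) tends to zero.

**Theorem 4.1.** *Let $F$ be a nonempty closed convex subset of $H$.*

1. *$\mathcal A(F)$ coincides with the class of sequences satisfying (K) if and only if $\operatorname{aff}F$ is finite-dimensional.*
2. *$\mathcal A(F)$ contains every sequence satisfying (M) if and only if $\operatorname{aff}F$ has finite codimension.*
3. *$\mathcal A(F)$ contains every bounded sequence if and only if $d(\cdot,F)$ is weakly sequentially continuous.*

*These statements remain true if only nonexpansive $S_n$ are allowed in the definition of $\mathcal A(F)$.*

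The following lemma lets us prescribe the iterates first and find the mappings afterwards.

**Lemma 4.2.** *Let $\{x_n\}$ converge weakly to a point $x\in F$. Suppose that $s_n-x_n\to0$ and $\|s_n-z\|\le\|x_n-z\|$ for all $z\in F$ and $n\in\mathbb N$. Then there is a sequence $\{S_n\}$ of nonexpansive mappings, admissible for $F$, such that $S_nx_n=s_n$.*

*Proof.* Put $\delta_n=\|x_n-s_n\|$. If $\delta_n=0$, let $T_n=I$. Otherwise, put $a_n=(x_n-s_n)/\delta_n$ and

$$T_nv=v-\min\Bigl\{\delta_n,\ 2\bigl\langle a_n,v-\tfrac{x_n+s_n}2\bigr\rangle^+\Bigr\}a_n.$$

This mapping changes only the coordinate along $a_n$, on which it acts as a continuous piecewise affine function with slopes $\pm1$. It is therefore nonexpansive. It fixes the points of $F$, sends $x_n$ to $s_n$, and moves no point by more than $\delta_n$.

Let $K_n$ be the closed convex hull of $F\cup\{x_n\}$, and put $S_n=T_nP_{K_n}$. Then $S_n$ is nonexpansive, $S_nx_n=s_n$, and $F\subset\mathrm F(S_n)$.

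Suppose that $S_nz_n-z_n\to0$. Then $P_{K_n}z_n-z_n\to0$, so $z_n-\lambda_nx_n-(1-\lambda_n)p_n\to0$ for suitable $\lambda_n\in[0,1]$ and $p_n\in F$. The points $\lambda_nx+(1-\lambda_n)p_n$ lie in $F$ and differ from $z_n$ by a weakly null sequence. Hence all asymptotic fixed points lie in $F$. In particular, $\bigcap_n\mathrm F(S_n)=F$.

Finally, $\|S_nv-z\|\le\|P_{K_n}v-z\|$ for $z\in F$. By (2.1) for $K_n$ and $\delta_n\to0$, the sequence $\{S_n\}$ is strongly quasinonexpansive type. □

*Proof of Theorem 4.1.* By Theorem 3.1, $\mathcal A(F)$ always contains the sequences satisfying (K), and the "if" parts of (2) and (3) hold. Four implications remain. We assume that $0\in F$, and we put $L=\operatorname{span}F$ and $t_n=\sum_{k<n}\alpha_k$.

*The "if" part of (1).* Let $\dim L<\infty$, and let $\mathbf u$ be a bounded sequence that fails (K). Then $H$ is infinite-dimensional, and there is $\delta>0$ with $\rho(\mathbf u;E,p)>2\delta$ for all $E$ and $p$. Put $E_j=L+\operatorname{span}\{u_1,\dots,u_j\}$.

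Choose successive disjoint windows $J_j$ such that

$$\sum_{k\in J_j}\bigl\|Q_{E_j}u_k^{(j)}\bigr\|>2\delta,$$

taking them so late that $\alpha_k\le1/2$ and $j\alpha_k\|u_k\|\le\delta$ for all $k\ge\min J_j$. Put $n_j=\max J_j$, and choose an orthonormal sequence $\{e_j\}$ with $e_j\perp E_{n_j+j}$.

Fix $j$. For $k\in J_j$, let $\tau_k$ be the unit vector in the direction of $Q_{E_j}u_k^{(j)}$. Put $\tau_k=0$ if that vector vanishes or if $k\notin J_j$. The vectors $b_k=j^{-1}\sum_{l=0}^{j-1}\tau_{k-l}$ lie in $E_{n_j+j}\cap E_j^\perp$ and satisfy $\|b_k\|\le1$ and $\|b_k-b_{k-1}\|\le2/j$. Moreover,

$$\sum_{k\in\mathbb N}\alpha_k\langle u_k,b_k\rangle=\sum_{k\in J_j}\bigl\langle u_k^{(j)},\tau_k\bigr\rangle>2\delta.$$

Fewer than $j$ nonzero terms on the left have $k\notin J_j$, and these have $k>n_j$. Hence $\sum_{k\in J_j}\alpha_k\langle u_k,b_k\rangle>\delta$.

For $k\in J_j$, put

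$$\pi_k=\prod_{l=k+1}^{n_j}(1-\alpha_l),\qquad c_k=\frac{b_k}{8\pi_k},\qquad v_k=c_k+\sqrt{1-\|c_k\|^2}\,e_j.$$

Since $1-t\ge4^{-t}$ on $[0,1/2]$, we have $\pi_k\ge1/4$ and $\|c_k\|\le1/2$. Thus $v_k$ is a unit vector orthogonal to $L$. If $k-1,k\in J_j$, then

$$\|v_k-v_{k-1}\|\le2\|c_k-c_{k-1}\|\le2/j+\alpha_k. \tag{4.1}$$

Also, $v_k\rightharpoonup0$ as $k\to\infty$ in $\bigcup_jJ_j$, because $c_k$ lies in $\bigcup_iE_i$ and is orthogonal to $E_j$ for $k\in J_j$.

Define $S_kx=P_Fx+\langle x,v_{k-1}\rangle v_k$ if $k-1$ and $k$ belong to the same $J_j$, and $S_k=P_F$ otherwise. Since $P_F=P_FP_L$, these mappings are nonexpansive and fix the points of $F$. Along any bounded subsequence of a sequence $\{z_k\}$, we have $S_kz_k-P_Fz_k\rightharpoonup0$. Hence all asymptotic fixed points, and therefore all common fixed points, lie in $F$.

For $k$ of the first kind, let $P_k$ be the projection onto $F+\mathbb Rv_{k-1}$. Then

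$$\|S_kx-z\|=\|P_kx-z\|\quad(z\in F),\qquad\|S_kx-P_kx\|\le\|v_k-v_{k-1}\|\|x\|.$$

By (2.1) and (4.1), $\{S_k\}$ is strongly quasinonexpansive type, and so it is admissible for $F$.

For $k\in J_j$, the iterates satisfy

$$\langle x_{k+1},v_k\rangle=\alpha_k\langle u_k,c_k\rangle+(1-\alpha_k)\langle x_k,v_{k-1}\rangle,$$

where the last term is absent for $k=\min J_j$. Therefore

$$d(x_{n_j+1},F)\ge\langle x_{n_j+1},v_{n_j}\rangle=\sum_{k\in J_j}\pi_k\alpha_k\langle u_k,c_k\rangle>\delta/8.$$

Since $y_n\in F$, it follows that $\mathbf u\notin\mathcal A(F)$.

*The "only if" part of (1).* Suppose that $L$ contains an orthonormal sequence $\{e_j\}$. For each $j$, the convex set $F'=\{z\in F:\|z\|\le1/4\}$ contains a nondegenerate segment $\Sigma_j$ parallel to $e_j$. Choose a $1$-Lipschitz curve $\gamma\colon[0,\infty)\to F'$ with the following property: for every $j$, there are arbitrarily late time intervals of length $2$ during which $\gamma$ runs back and forth between the ends of $\Sigma_j$ at unit speed.

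Put $y_n=\gamma(t_n)$ and $u_n=y_n+(y_{n+1}-y_n)/\alpha_n$. Then $\mathbf u$ is bounded and $\{y_n\}$ solves (1.2). For every admissible sequence, $\|x_{n+1}-y_{n+1}\|\le(1-\alpha_n)\|x_n-y_n\|$. Thus $\mathbf u\in\mathcal A(F)$.

Given $E$ and $p$, fix $j$ with $d(e_j,E)\ge3/4$. There are arbitrarily late windows $J$ with $\alpha(J)\ge1/2$ such that $[t_{\min J},t_{\max J+p}]$ lies in one of the time intervals associated with $j$. Apart from a number of indices bounded in terms of $j$ and $p$, every $k\in J$ is such that $\gamma$ does not turn in $[t_k,t_{k+p}]$. For these $k$, we have $u_{k+l}=y_{k+l}\pm e_j$ for $0\le l<p$, with a common sign. Hence

$$d\bigl(u_k^{(p)},E\bigr)\ge\frac1{2p}\sum_{l=0}^{p-1}\alpha_{k+l}.$$

By (2.2), $\rho(\mathbf u;E,p)\ge1/4$. Thus $\mathbf u$ fails (K).

*The "only if" part of (2).* Suppose that $L$ has infinite codimension. Choose positive integers $p_n$ such that $p_{n+1}-p_n\in\{0,1\}$, $p_n\to\infty$ and $p_n\bar\alpha_n\to0$. For an orthonormal sequence $\{e_n\}$, put

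$$x_n=p_n^{-1/2}(e_n+\dots+e_{n+p_n-1}).$$

Then $\|x_n\|=1$, $x_n\rightharpoonup0$ and $x_{n+1}-x_n\to0$. Each $e_k$ occurs in only finitely many $x_n$. By Lemma 2.4 (2), we can therefore arrange that

$$|\langle x_n,z\rangle|+|\langle x_{n+1},z\rangle|\le\alpha_n^4/128\qquad(z\in F_1). \tag{4.2}$$

Put

$$a_n=x_n-(1-\alpha_n)x_{n+1},\qquad\tau_n=P_Fa_n,\qquad s_n=(1-\alpha_n)x_{n+1}+\tau_n.$$

Since $\|a_n\|\le2$, we have $\tau_n/2\in F_1$. By (4.2), $\|\tau_n\|^2\le\langle a_n,\tau_n\rangle\le\alpha_n^4/64$. Hence $s_n-x_n\to0$ and $\|s_n\|\le1-7\alpha_n/8$.

For $z\in F$, (2.1) gives

$$\langle x_n-s_n,z\rangle=\langle a_n-\tau_n,z\rangle\le\langle a_n-\tau_n,\tau_n\rangle\le\alpha_n^4/64.$$

Consequently,

$$\|x_n-z\|^2-\|s_n-z\|^2=1-\|s_n\|^2-2\langle x_n-s_n,z\rangle\ge0.$$

Take $\{S_n\}$ from Lemma 4.2, and put

$$u_n=\frac{x_{n+1}-(1-\alpha_n)s_n}{\alpha_n}=(2-\alpha_n)x_{n+1}-\frac{1-\alpha_n}{\alpha_n}\tau_n.$$

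Then $\{x_n\}$ solves (1.1), and $u_n-2x_n\to0$. Since $x_k\perp x_l$ for $l\ge k+p_k$,

$$\Bigl\|\sum_{k\in J}\alpha_kx_k\Bigr\|^2\le2\sum_{k\in J}\alpha_kp_k\bar\alpha_k\to0\qquad(J\to\infty).$$

By Lemma 2.2 (1), the means of the bounded sequence $\mathbf u$ converge to $0$, so (M) holds. On the other hand, $\|P_Fx_n\|^2\le\langle x_n,P_Fx_n\rangle\to0$ by (4.2). Thus $d(x_n,F)\to1$, and $\mathbf u\notin\mathcal A(F)$.

*The "only if" part of (3).* The function $d(\cdot,F)$ is weakly lower semicontinuous. If it is not weakly sequentially continuous, there are $b_j\rightharpoonup b$ and $\delta>0$ with $d(b_j,F)\ge d(b,F)+\delta$. The points $b_j'=b_j-b+P_Fb$ converge weakly to $P_Fb$ and satisfy $d(b_j',F)\ge\delta$.

Let $\gamma$ traverse the polygonal line through $b_1',b_2',\dots$ at unit speed, resting for one unit of time at each vertex. Put $x_n=\gamma(t_n)$. Then $x_n\rightharpoonup P_Fb$, $\|x_{n+1}-x_n\|\le\alpha_n$, and $d(x_n,F)\ge\delta$ infinitely often.

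Apply Lemma 4.2 with $s_n=x_n+\alpha_n(P_Fx_n-x_n)$. The sequence $u_n=s_n+(x_{n+1}-s_n)/\alpha_n$ is bounded, and $\{x_n\}$ solves (1.1). Hence $\mathbf u\notin\mathcal A(F)$.

All the mappings constructed above are nonexpansive, which proves the last assertion of the theorem. □

**Remark 4.3.** In the proof of (2), the means converge to a point of $F$ while the iterates stay away from $F$. Together with Corollary 3.6, this shows that, for a given $F$, the hypothesis $f_n\circ P_F(u)\to u$ of [2, Theorem 3.1] can be replaced by boundedness and convergence of the means to $u$ if and only if $\operatorname{aff}F$ has finite codimension.

**Remark 4.4.** The affine hull in (2) cannot be replaced by its closure. In $L^2(0,1)$, the sets $\{z:z\ge0\}$ and $\{z:0\le z\le1\}$ both have empty interior and dense span. The first spans the whole space, so it satisfies the condition in (2). The second spans $L^\infty(0,1)$, so it does not.

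Finite intersections of closed half-spaces satisfy the condition in (3). The unit ball of an infinite-dimensional space satisfies the condition in (2) but not the one in (3). Theorem 4.1 identifies $\mathcal A(F)$ completely in cases (1) and (3). We do not determine it for the other sets.

Resonance already occurs for a single linear mapping and the usual weights.

**Example 4.5.** Regard the complex space $\ell^2$, with standard basis $\{e_j\}$, as a real Hilbert space. Let $\alpha_n=1/n$ and $\varphi_j=2^{-j}$. Define a complex linear operator by

$$Se_j=\tfrac12(1+e^{2i\varphi_j})e_j=e^{i\varphi_j}(\cos\varphi_j)e_j.$$

It is firmly nonexpansive with $\mathrm F(S)=\{0\}$, so the constant sequence $\{S\}$ is admissible for $\{0\}$.

Put $u_n=e^{in\varphi_j}e_j$ for $4^{j-1}\le n<4^j$. Summing geometric series shows that the Cesàro means of $\{u_n\}$ are $O(n^{-1/2})$. However, $x_{n+1}=n^{-1}\sum_{k\le n}S^{n-k}u_k$. For $n=4^j-1$, its $j$th coordinate has modulus at least $\frac34(1-\varphi_j^2/2)^{4^j}\ge\frac38$.

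## 5. Application to a pseudo-contraction

Let $\eta>0$, and let $T\colon C\to C$ be an $\eta$-Lipschitz continuous pseudo-contraction, so that $I-T$ is monotone. Assume that $F=\mathrm F(T)$ is nonempty. Let $\{\lambda_n\}$ and $\{\mu_n\}$ satisfy

$$\inf_n\lambda_n>0,\qquad\lambda_n\le\mu_n,\qquad\sup_n\mu_n<\frac{\sqrt{1+\eta^2}-1}{\eta^2}.$$

Consider Ishikawa's mappings [9]

$$U_n=\lambda_nT\bigl(\mu_nT+(1-\mu_n)I\bigr)+(1-\lambda_n)I.$$

By [2, Lemma 5.3 and Remark 5.5], $F$ is closed and convex and $\{U_n\}$ is admissible for $F$. Theorem 3.1 and the inequality $\|x-Tx\|\le(1+\eta)d(x,F)$ therefore give the following.

**Theorem 5.1.** *Let $T$, $F$ and $\{U_n\}$ be as above. Let each $f_n\colon C\to C$ be a $\theta$-contraction with respect to $F$, and let $\{f_n(z)\}$ be bounded for every $z\in F$. Assume one of the conditions (a)–(c) of Theorem 3.1. Define $x_1\in C$ and*

$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)U_nx_n.$$

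*Then $x_n-y_n\to0$, where $\{y_n\}$ is given by (1.2). In particular, $d(x_n,F)\to0$ and $x_n-Tx_n\to0$, and the set of strong cluster points of $\{x_n\}$ does not depend on $x_1$, $\{\lambda_n\}$ or $\{\mu_n\}$.*

## References

[1] F. Alvarez and J. Peypouquet, *Asymptotic equivalence and Kobayashi-type estimates for nonautonomous monotone operators in Banach spaces*, Discrete Contin. Dyn. Syst. **25** (2009), 1109–1128.

[2] K. Aoyama, *Viscosity approximation method for quasinonexpansive mappings with contraction-like mappings*, Nihonkai Math. J. **27** (2016), 167–180.

[3] K. Aoyama and Y. Kimura, *Viscosity approximation methods with a sequence of contractions*, Cubo **16** (2014), 9–20.

[4] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. (2014), 2014:17.

[5] H. H. Bauschke and P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, New York, 2011.

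[6] A. Cegielski, S. Reich, and R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim. **28** (2018), 1508–1532.

[7] P. Duan and S. He, *Generalized viscosity approximation methods for nonexpansive mappings*, Fixed Point Theory Appl. (2014), 2014:68.

[8] N. Dumitru and L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, preprint, 2026, arXiv:2611.27798.

[9] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. **44** (1974), 147–150.

[10] H. J. Kushner and D. S. Clark, *Stochastic approximation methods for constrained and unconstrained systems*, Springer, New York, 1978.

[11] P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl. **59** (2010), 74–79.

[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

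[13] T. Suzuki, *Moudafi's viscosity approximations with Meir-Keeler contractions*, J. Math. Anal. Appl. **325** (2007), 342–352.

[14] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, *Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms*, Adv. in Appl. Probab. **28** (1996), 784–801.
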